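# ERROR TAILS AND CONSISTENCY OF THE GENERALIZED PAV ALGORITHM WITH MINVAL PREORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Pool-Adjacent-Violators algorithm (GPAV) solves the monotonic regression problem approximately, in one pass along a topological order. One of the two orders preferred by Burdakov, Grimvall and Sysoev is (MinVal), which always takes the admissible observation with the smallest response. We ask whether its relative error vanishes as the number $n$ of observations grows. The explanatory variables are uniform in a cube of dimension $p\ge2$, and the errors are independent with a common continuous distribution of finite variance. The answer depends on the tail of this distribution. Under Gnedenko's condition for the stability of sample maxima, which normal errors satisfy, the relative error tends to zero in probability for every square integrable monotonic response function. For double-exponential errors, and a class of symmetric errors with similar or heavier tails, it does so for no bounded nonconstant response function. For normal errors and a smooth response function with positive partial derivatives, the mean square error has exact order $1/\log n$, whereas that of the exact solution decays as a power of $n$.

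*Mathematics subject classification:* 62G08, 62G20, 60G70, 90C20.

*Key words:* Monotonic regression, Pool-adjacent-violators algorithm, Topological order, Consistency, Extreme values.

## 1. Introduction

Consider $n$ observations
$$Y_i=y(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
of a response function $y$ which is nondecreasing in the component-wise order $\preceq$. We regard the observations as nodes and write $i\preceq j$ if $X_i\preceq X_j$. Put $\langle v,v'\rangle=n^{-1}\sum_i v_iv_i'$ and $\|v\|^2=\langle v,v\rangle$. The monotonic regression (MR) problem is
$$\begin{array}{ll}\min&\varphi(v)=\|Y-v\|^2\\ \text{s.t.}&v_i\le v_j\quad\forall\, i\preceq j.\end{array}\tag{1.1}$$
Its feasible cone is denoted by $\mathcal C$ and its solution by $u^*$.

Throughout, the $X_i$ are independent and uniform on $(0,1)^p$ with $p\ge2$, and $\mathbb E\,y(X_1)^2<\infty$. Independent normal coordinates reduce to this case by an increasing change of each coordinate. The errors are independent of each other and of the $X_i$. They have mean zero, variance $\sigma^2\in(0,\infty)$ and a common continuous tail function $S(t)=\mathbb P(\varepsilon_i>t)$. We write $f_i=y(X_i)$.

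The exact solution is well understood. For a complete order it is found by the PAV algorithm [1, 2], and for partial orders there are methods based on network flows and interior points [9, 10]. Its consistency was studied in [8]. For normal errors and bounded $y$, Han, Wang, Chatterjee and Samworth [7] bounded its mean square error by $n^{-1/p}$ times a power of $\log n$.

The GPAV algorithm of Burdakov, Sysoev, Grimvall and Hussian [5] is a simple approximate method, which also underlies the large-scale algorithm of [11]. Its output $u$ depends on a topological order chosen in advance. We measure its accuracy by the relative error and the mean square error,
$$e(u)=\frac{\varphi(u)-\varphi(u^*)}{\varphi(u^*)},\qquad R_n=\mathbb E\|u-f\|^2,$$
with the convention $0/0=0$.

The closest earlier work is that of Burdakov, Grimvall and Sysoev [4]. They proved that some order gives $u=u^*$, and compared eight practical sortings under normal and double-exponential errors. The sorting (MinVal) was one of the two they preferred. They suggested that a sorting is accurate when it follows the level sets of $y$, and observed that large responses make (MinVal) deviate from these sets. The decay of the mean square error was studied by simulation, for other sortings, in [3]. We know of no theorem on the large-sample behavior of (MinVal).

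Here we ask whether GPAV with (MinVal) is asymptotically exact. The two error distributions tested in [4] turn out to give opposite answers. The relevant condition is
$$\lim_{t\to\infty}\frac{S(t+r)}{S(t)}=0\qquad\forall\, r>0.\tag{1.2}$$
Gnedenko [6] showed that (1.2) holds exactly when $\max_{i\le n}\varepsilon_i$, minus suitable constants, tends to zero in probability.

In Section 2, we collect the properties of the algorithm that we need. We prove in Section 3 that (1.2) implies $R_n\to0$, and we bound the rate under stronger assumptions. In Section 4, we prove inconsistency for every bounded nonconstant $y$ when the errors are symmetric and $S(t+1)/S(t)$ is bounded away from zero. The same argument shows that $R_n$ has exact order $1/\log n$ for normal errors and smooth $y$ with positive partial derivatives. Conclusions are drawn in Section 5.

## 2. GPAV Algorithm with (MinVal) Preordering

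The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line. We take $n$ sufficiently large. We write $\mathbf 1=(1,\dots,1)$, and $[x,x']$ for the box between $x$ and $x'$. The function $y$ is continuous almost everywhere. Indeed, it has only countably many jumps on each line parallel to $\mathbf 1$, and by monotonicity, continuity along such a line implies continuity.

GPAV treats the nodes one at a time in a topological order. It keeps the treated nodes partitioned into *blocks*. The *current value* of a block, and of each of its nodes, is the mean of $Y$ over the block. Another block is *adjacent* to $B$ if it contains an immediate predecessor of a node of $B$.

**Algorithm GPAV** [4, 5]. To treat node $k$, set $B=\{k\}$. As long as some block adjacent to $B$ has a value at least that of $B$, let $B$ absorb the adjacent block of largest value. After the last node, return the vector $u$ of current values.

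Almost surely there are no ties between coordinates or between means of disjoint sets of nodes. The following properties hold after each iteration [4, Section 2].

- **(P1)** The current values are monotone on the treated nodes.
- **(P2)** The node $k$ just treated has value at least $Y_k$, and the value of no earlier node has increased.

Both follow by induction. The blocks absorbed in one iteration come in order of decreasing value, and the final value lies between $Y_k$ and the value of the last of them.

**Lemma 2.1.** *For any topological order:*

(i) *if $v\in R^n$ is nondecreasing along this order, then $\varphi(u)+\|u-v\|^2\le\varphi(v)$;*

(ii) *after each iteration, the block of any treated node $i$ contains a node $l\preceq i$ such that $Y_l$ is at least the current value of $i$.*

*Proof.* Number the nodes in the order of treatment. After iteration $k$, the current values sum to $Y_1+\dots+Y_k$. By (P2), the sums $r_k=\sum_{i\le k}(Y_i-u_i)$ are therefore nonnegative, and $r_n=0$. Hence
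$$n\langle Y-u,v\rangle=\sum_{k<n}r_k(v_k-v_{k+1})\le0.$$
Since $u$ consists of block means, $\langle Y-u,u\rangle=0$. Expanding $\|(Y-u)+(u-v)\|^2$ gives (i).

Blocks never split and values never increase, so a node $l$ that serves in (ii) continues to serve later. If a new node $k$ absorbs nothing, take $l=k$. Otherwise the first absorbed block contains an immediate predecessor of $k$, and we take the node $l$ of that predecessor. ∎

The proof of (i) adapts the cumulative sum argument known for complete orders [2]. With $v=u^*$, it recovers Theorem 3.1 of [4].

Call an untreated node *available* if all its predecessors have been treated. The sorting (MinVal) always selects the available node with the smallest $Y_i$. It is the order used below unless stated otherwise. Every untreated node is available or lies above an available one, which gives the following property.

- **(P3)** When node $i$ is selected, for every untreated node $l$ there is an available node $l'\preceq l$ with $Y_{l'}\ge Y_i$.

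It follows that the upper envelope
$$M_i=\max\{Y_l:\ l\preceq i\}$$
is nondecreasing along the (MinVal) order. Indeed, let $i$ be treated before $l$, and let $M_i=Y_{i'}$ with $i'\preceq i$. Then (P3), applied when $i'$ is selected, gives $M_l\ge M_i$.

The next lemma is a crude bound of a standard kind, obtained by decomposing the poset (cf. [7]). We prove it because only finite variance is assumed.

**Lemma 2.2.** *Let $\rho=\sup\{|\langle\varepsilon,v\rangle|:\ v\in\mathcal C,\ \|v\|\le1\}$. Then $\mathbb E\rho^2\le Cn^{-1/(2p)}\log n$.*

*Proof.* Divide the cube into $m^p$ equal cells, where $m=\lceil n^{1/(2p)}\rceil$. By the Chernoff bound, the largest cell count $\nu$ satisfies $\mathbb E\nu\le Cn/m^p$. The cells form at most $pm^{p-1}$ diagonals parallel to $\mathbf 1$, and points in different cells of one diagonal are comparable. Thus the nodes can be partitioned, using only the $X_i$, into at most $pm^{p-1}\nu$ chains.

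Let $\eta$ be the solution of the MR problem with data $\varepsilon$, computed separately on each chain. It is the projection of $\varepsilon$ on a cone containing $\mathcal C$, so $\langle\varepsilon,v\rangle\le\langle\eta,v\rangle$ for $v\in\mathcal C$. On a chain numbered $1,\dots,\ell$, the min-max formula [2] gives
$$\min_{k\ge i}\frac{\varepsilon_1+\dots+\varepsilon_k}{k}\le\eta_i\le\max_{k\le i}\frac{\varepsilon_k+\dots+\varepsilon_\ell}{\ell-k+1}.$$
Sample means form a reverse martingale. Conditionally on the design, Doob's inequality therefore yields
$$\mathbb E\eta_i^2\le4\sigma^2\left(\frac1i+\frac1{\ell-i+1}\right).$$
Summing over the chains, we obtain $\mathbb E\|\eta\|^2\le Cm^{-1}\log n$. The same argument applies to $-\varepsilon$. ∎

Put $\alpha=1/(5p)$. For $v\in\mathcal C$ we have
$$\big|\varphi(v)-\|\varepsilon\|^2-\|v-f\|^2\big|\le2\rho\,(\|v\|+\|f\|).$$
If $v$ is random and $\mathbb E\|v\|^2=O(1)$, the right-hand side has expectation $O(n^{-\alpha})$. This applies to $u$ and $u^*$, whose norms are at most $\|Y\|$. Since $\varphi(u^*)\le\varphi(f)=\|\varepsilon\|^2$, we conclude that $\varphi(u^*)\to\sigma^2$ in probability and
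$$\mathbb E\|u^*-f\|^2=O(n^{-\alpha}),\qquad \mathbb E\big|\varphi(u)-\varphi(u^*)-\|u-f\|^2\big|=O(n^{-\alpha}).\tag{2.1}$$
In particular,
$$e(u)-\|u-f\|^2/\sigma^2\to0\quad\text{in probability}.\tag{2.2}$$
If such a vector $v$ is nondecreasing along the order of treatment, Lemma 2.1 also gives
$$R_n\le\mathbb E\|v-f\|^2+O(n^{-\alpha}).\tag{2.3}$$
These relations hold for any topological order. For constant $y$ we may take $v=f$, so every order is then consistent.

## 3. Upper Bounds on the Error

We apply (2.3) to a shifted and truncated copy of the envelope $M$.

**Theorem 3.1.** *If the errors satisfy (1.2), then $R_n\to0$, and $e(u)\to0$ in probability.*

*Proof.* Choose $a_n$ with $S(a_n)=1/n$. For every $r>0$,
$$nS(a_n+r)\to0,\qquad nS(a_n-r)\to\infty.$$
This follows from (1.2) if $S>0$ everywhere, and it is immediate if the errors are bounded above. Since $M_1\le f_1+\max_i\varepsilon_i$, we get $\mathbb P(M_1>f_1+a_n+r)\to0$.

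If $y$ is continuous at $x$, the set $\{x'\preceq x:\ y(x')>y(x)-r\}$ has volume $V>0$, and
$$\mathbb P(M_1\le f_1+a_n-2r\mid X_1=x)\le\exp\big(-(n-1)VS(a_n-r)\big)\to0.$$
Thus $M_1-a_n\to f_1$ in probability.

Let $v_i$ be $M_i-a_n$ truncated to $[-T,T]$. This vector is nondecreasing along the order. By (2.3), exchangeability and dominated convergence,
$$\limsup_n R_n\le\mathbb E(|f_1|-T)_+^2.$$
Letting $T\to\infty$ and using (2.2) completes the proof. ∎

To obtain a rate, we use two assumptions.

- **(A1)** The errors are symmetric. For some $0<\theta<1$, the function $\Lambda=-\log S$ is finite and continuously differentiable, with $c\Lambda(t)^\theta\le\Lambda'(t)\le C\Lambda(t)^\theta$ for $t\ge0$.
- **(A2)** The function $y$ is continuously differentiable on $[0,1]^p$, and all its partial derivatives are positive there.

A density proportional to $\exp(-c|t|^\beta)$ with $\beta>1$ satisfies (A1) with $\theta=1-1/\beta$. For normal errors, $\theta=1/2$.

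**Lemma 3.1.** *Under (A1) and (A2), $R_n\le C(\log n)^{-2\theta}$.*

*Proof.* Put $s=(\log n)^{-\theta}$ and define $t_0$ by $ns^pS(t_0)=1$. We have $\Lambda(t_0)\ge\frac34\log n$, and $\Lambda'\ge c/s$ wherever $\Lambda\ge\frac12\log n$. Hence, for $t\ge0$,
$$S(t_0+ts)\le S(t_0)e^{-ct},\qquad S(t_0-ts)\ge S(t_0)\min\{e^{ct},n^{1/4}\}.$$
By (A2), $y(x)-y(x')\ge c\sum_r(x_r-x'_r)$ for $x'\preceq x$. Integrating the first bound over $x'$ gives, uniformly in $x$,
$$n\,\mathbb P\big(X_1\preceq x,\ Y_1>y(x)+t_0+ts\big)\le Cns^pS(t_0)e^{-ct}=Ce^{-ct}.\tag{3.1}$$
Adding the contribution of node 1 itself, we obtain $\mathbb P(M_1>f_1+t_0+ts)\le Ce^{-ct}$.

The box $[(1-s)x,x]$ has volume $s^px_1\cdots x_p$, and $y\ge y(x)-Cs$ on it. Therefore
$$\mathbb P\big(M_1<f_1+t_0-(C+t)s\mid X_1=x\big)\le\exp\big(-\tfrac12x_1\cdots x_p\min\{e^{ct},n^{1/4}\}\big).$$
Use $e^{-z}\le z^{-1/2}$ and integrate over $x$. Together with the upper deviation bound, this gives
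$$\mathbb P(|M_1-t_0-f_1|>ts)\le C(e^{-ct}+n^{-1/8}).$$
Let $v_i$ be $M_i-t_0$ truncated to $[\min y,\max y]$. Then $|v_1-f_1|$ is bounded and at most $|M_1-t_0-f_1|$. It follows that $\mathbb E\|v-f\|^2\le C(s^2+n^{-1/8})$, and (2.3) applies. ∎

The logarithm arises because $M$ is governed by single extreme responses. Averaging before sorting removes it. Divide the cube into $m^p$ equal cells, where $m=\lceil n^{1/(2p+2)}\rceil$, and let $\bar Y_i$ be the mean response in the cell of $X_i$.

**Theorem 3.2.** *Let $y$ be Lipschitz. Sort the nodes by (MinVal) applied to $\bar Y$, with ties broken arbitrarily, and run GPAV on the original responses $Y$. Then $R_n=O(n^{-\alpha})$, with no tail condition beyond finite variance.*

*Proof.* The envelope $v_i=\max_{l\preceq i}\bar Y_l$ is nondecreasing along this order. Since $f$ is monotone, $|v_i-f_i|\le\max_l|\bar Y_l-f_l|$. The mean error in a cell, taken as zero if the cell is empty, has second moment at most $2\sigma^2m^p/n$. Bounding the largest square by the sum of squares, we get
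$$\mathbb E\|v-f\|^2\le C(m^{-2}+m^{2p}/n)=O(n^{-1/(p+1)}).$$
Now apply (2.3). ∎

## 4. Pooling of Distant Observations

We return to (MinVal) applied to $Y$. One badly placed block is enough to spoil the fit. If it contains two distant nodes $j\prec k$, then every node above $j$ receives a value at least as large as every node below $k$.

Such a block arises as follows. An extreme response delays the treatment of the whole orthant above it. Near an edge of this orthant, we find about $\log n$ further nodes $j$ with large responses. For each of them, with probability of order at least $1/\log n$, the very next node treated is a distant immediate successor, which absorbs $j$.

To state this precisely, put $L=\log n$, $\delta=1/(20p)$ and $\mathbf e=(0,\dots,0,1)$. Fix $K\ge1$. Let $s\in[1/L,1]$ and $w,h\in[s/K,Ks]$. For a point $a$, put
$$b=a+4w\mathbf 1+h\mathbf e,\qquad W=[a-w\mathbf 1,b],$$
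and suppose that $W\subset(0,1)^p$. Define
$$\omega=y(b)-y(a),\qquad\gamma=y(a+h\mathbf e-w\mathbf 1)-y(a+3w\mathbf 1).$$
For $0\le m\le m^*=\lfloor\delta\log_2n/(p-1)\rfloor$, define $t_m$ and $\lambda_m$ by
$$ns^pS(t_m)=2^{m(p-1)},\qquad\lambda_m=y(b)+t_m.$$
The levels $\lambda_m$ decrease, and we write $\lambda=\lambda_{m^*}$ for the lowest. Note that
$$1/n\le S(t_m)\le n^{\delta-1}L^p\le n^{2\delta-1}.\tag{4.1}$$

**Lemma 4.1.** *Suppose that the errors are symmetric, $\gamma>0$, and*

(i) *$S(t+\omega)\ge S(t)/K$ whenever $S(t)\ge1/n$;*

(ii) *$\mathbb P(X_1\preceq b,\ Y_1>\lambda_0)\le K/n$;*

(iii) *$\lambda\ge1$ and $\mathbb P(Y_1>\lambda-1)\le n^{2\delta-1}$.*

*Then, for $n\ge n_0$, with probability at least $c_0$,*
$$\frac1n\sum_{X_i\in W}(u_i-f_i)^2\ge\frac{\gamma^2w^p}{8}.\tag{4.2}$$
*Here $c_0>0$ and $n_0$ depend only on $p$, $K$ and $\mathbb EY_1^2$.*

*Proof.* All constants and limits in this proof are uniform in the same sense. Call node $i$ *high* if $X_i\preceq b$ and $Y_i>\lambda$, and *ordinary* otherwise. A high node has $\varepsilon_i>t_{m^*}>0$. So, given its position, a node is high with probability at most $n^{2\delta-1}$. Put $g=n^{-5\delta}$, so that $g\le w$.

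*Step 1. Earlier high nodes lose their large values.* With probability tending to one, the following statements hold.

- **(R1)** There are at most $n/2$ high nodes, and any two of them differ by more than $g$ in every coordinate.
- **(R2)** Every cube $[x,x+g\mathbf 1]\subset[0,1]^p$ contains at least $n^{0.7}$ nodes.
- **(R3)** $\sum_i(Y_i-\lambda+1)_+<n^{0.7}$.

For (R1), the expected number of high nodes is at most $n^{2\delta}$, and that of offending pairs is at most $2pg\,n^{4\delta}\to0$. For (R2), note that $ng^p=n^{3/4}$ and apply the Chernoff bound to a grid of mesh $1/\lceil2/g\rceil$. The sum in (R3) has expectation $O(n^{1/2+\delta})$, by (iii) and the Cauchy–Schwarz inequality.

Under (R1)–(R3) we claim:

> **(∗)** Just after a high node $j$ is treated, every previously treated high node $l$ with $X_l+g\mathbf 1\preceq b$ has current value at most $\lambda$.

First, all nodes in $[X_l,X_l+g\mathbf 1]$ are treated before $j$. Otherwise (P3) gives, when $j$ is selected, an untreated node $l'$ with $X_{l'}\preceq X_l+g\mathbf 1$ and $Y_{l'}\ge Y_j>\lambda$. This node is high and differs from $l$, so $l'\prec l$ by (R1). That is impossible, because $l$ has been treated.

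If the value of $l$ exceeded $\lambda$, then by (P1) and (R2) the set $A$ of treated nodes with values above $\lambda$ would have at least $n^{0.7}$ elements. But $A$ is a union of blocks, so
$$|A|\le\sum_{i\in A}(Y_i-\lambda+1)<n^{0.7}.$$
This proves (∗).

*Step 2. High nodes near an edge of a delayed orthant.* For $\zeta\in[a,a+w\mathbf 1]$ and $1\le m\le m^*$, define
$$T_m(\zeta)=\prod_{r<p}[\zeta_r,\zeta_r+2^{-m}w]\times[\zeta_p,b_p],$$
$$J_m(\zeta)=\prod_{r<p}(\zeta_r+2^{-m-1}w,\zeta_r+2^{-m}w]\times[\zeta_p,\zeta_p+w].$$
Then $J_m(\zeta)\subset T_m(\zeta)\subset[a,b]$. Both sets have volume between $c/(nS(t_m))$ and $C/(nS(t_m))$.

Let $\mathcal E_m$ be the event that there are nodes $z$ and $j$ with
$$X_z\in[a,a+w\mathbf 1],\quad Y_z>\lambda_0,\qquad X_j\in J_m(X_z),\quad Y_j>\lambda_m,$$
such that no third node $i$ satisfies
$$(X_i\preceq b,\ Y_i>\lambda_0)\qquad\text{or}\qquad(X_i\in T_m(X_z),\ Y_i>\lambda_m).\tag{4.3}$$
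We call $j$ the *pivot* of $\mathcal E_m$. The node $z$ is the least element of $\{i:\ X_i\preceq b,\ Y_i>\lambda_0\}$, so it is unique and does not depend on $m$. The pivot is then unique by (4.3). Pivots for different $m$ are distinct, because the sets $J_m(X_z)$ are disjoint.

For $x\in[a,b]$, condition (i) and (4.1) give
$$\mathbb P(Y_1>\lambda_m\mid X_1=x)\ge S(t_m+\omega)\ge S(t_m)/K.$$
For fixed $X_z$, a third node satisfies (4.3) with probability at most $C/n$, by (ii) and the volume bound. Summing over the disjoint choices of $(z,j)$, we obtain
$$\mathbb P(\mathcal E_m)\ge n(n-1)(c/n)^2(1-C/n)^{n-2}\ge c_1>0.$$
The number of pivots is at most $m^*$ and has mean at least $c_1m^*$. Hence, with probability at least $c_1/2$, there are at least $c_1m^*/2\ge cL$ pivots.

*Step 3. Some pivot has a distant successor with a small response.* Condition on the set of high nodes and their data. This determines the pivots. Assume that (R1) holds and that there are at least $cL$ pivots. The ordinary nodes are now independent with a common law $\mathbb P'$. For $A\subset(0,1)^p$ and $t\ge0$, it satisfies
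$$\tfrac12\operatorname{vol}A\le\mathbb P'(X\in A)\le2\operatorname{vol}A,$$
$$S(t)\operatorname{vol}A\le\mathbb P'(X\in A,\ \varepsilon\le-t)\le2S(t)\operatorname{vol}A.$$

Put
$$D=\Big\{\xi\in(0,g]^{p-1}\times[h,h+w]:\ \xi_1\cdots\xi_{p-1}\le\frac1{8n(h+w)}\Big\}.$$
A product of $d$ independent uniform variables on $(0,1)$ has density $(\log(1/t))^{d-1}/(d-1)!$. Since $8n(h+w)g^{p-1}\ge n^{1/2}$, it follows that
$$\operatorname{vol}D\ge\frac{cL^{p-2}}n,\qquad\int_{[0,1]^p}e^{-n\xi_1\cdots\xi_p/5}\,d\xi\le\frac{CL^{p-1}}n.\tag{4.4}$$
By (R1), the sets $X_j+D$ for different pivots $j$ are disjoint. They lie in $[a+h\mathbf e,\ b-w\mathbf 1]$.

Choose $\tau>0$ with $S(\tau)=c_2L^{1-p}$, where the constant $c_2$ is fixed below. Call an ordinary node $k$ a *candidate* if $\varepsilon_k\le-\tau-\omega$ and $X_k\in X_j+D$ for some pivot $j$. The number $Z'$ of candidates is binomial. By (i) and (4.4), its mean satisfies
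$$\mu\ge\frac n2\cdot cL\cdot\frac{cL^{p-2}}n\cdot\frac{c_2L^{1-p}}K\ge c\,c_2.$$

Call a candidate $k$ with pivot $j$ *successful* if

- **(C1)** no ordinary node other than $k$ lies in $[X_j,X_k]$;
- **(C2)** no ordinary node $i\ne k$ with $\varepsilon_i\le-\tau$ is an immediate successor of $j$.

Fix a candidate $k$ and its data. The box in (C1) has volume at most $1/(8n)$, so (C1) fails with probability at most $1/4$. If $i$ violates (C2), then $[X_j,X_i]$ contains none of the remaining ordinary nodes, of which there are at least $n/2-2$. So (C2) fails with probability at most
$$2nS(\tau)\int_{[0,1]^p}\big(1-\tfrac12\xi_1\cdots\xi_p\big)^{n/2-2}d\xi\le Cc_2,$$
by (4.4). Fix $c_2$ so that this is at most $1/4$. The number $Z\le Z'$ of successful candidates then has conditional mean at least $\mu/2$. By the Cauchy–Schwarz inequality, the conditional probability that $Z>0$ is at least
$$\frac{(\mu/2)^2}{\mu+\mu^2}\ge c.$$

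Combining Steps 1–3, with probability at least $c$ the statements (R1)–(R3) hold and a successful candidate exists. We work on this event from now on.

*Step 4. A successful candidate absorbs its pivot.* Let $k$ be successful, and let $j$, $z$ and $m$ be as in Step 2. No node lies strictly between $j$ and $k$. Ordinary nodes are excluded by (C1), and high nodes by (R1) applied to the first coordinate.

We show that every node $i\prec k$ other than $j$ is treated before $j$. Suppose not. By (P3), when $j$ is selected there is an untreated node $l\preceq i$ with $Y_l\ge Y_j>\lambda_m$. This node is high. It is not $j$, because $i$ is not above $j$. It is not $z$, because $z\prec j$ has been treated.

The node $l$ was also untreated when $z$ was selected. So (P3) gives a node $l'\preceq l$ with $Y_{l'}\ge Y_z>\lambda_0$. By (4.3), $l'\in\{z,j\}$, and hence $z\preceq l$. Moreover, $l\prec k$ and (R1) force the first $p-1$ coordinates of $X_l$ to be smaller than those of $X_j$. Thus $X_l\in T_m(X_z)$, which contradicts the definition of $\mathcal E_m$.

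Consequently, $k$ becomes available as soon as $j$ is treated. Its response satisfies
$$Y_k\le y(b)-\tau-\omega=y(a)-\tau<\lambda.$$
Nodes that were already available have responses at least $Y_j>\lambda$. Any other newly available node $i$ is an immediate successor of $j$. Either it is high, or (C2) gives $Y_i>y(a)-\tau$. So $k$ is selected immediately after $j$.

At this moment the block of $j$ is adjacent to $\{k\}$, and by (P2) its value is at least $Y_j>\lambda>Y_k$. By Lemma 2.1(ii), any adjacent block with value above $\lambda$ contains a high node $l\prec k$. Since $X_l+g\mathbf 1\preceq b$, claim (∗) forces $l=j$. The block of $j$ is therefore the adjacent block of largest value, and $k$ absorbs it. Blocks never split, so $u_j=u_k$. Denote this value by $U$.

*Step 5. The resulting error.* We have $X_j\preceq a+2w\mathbf 1$ and $X_k\succeq a+h\mathbf e$. By monotonicity of $u$ and $y$,
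$$u_i-f_i\ge U-y(a+3w\mathbf 1)\qquad\text{if }X_i\in[a+2w\mathbf 1,\ a+3w\mathbf 1],$$
$$f_i-u_i\ge y(a+h\mathbf e-w\mathbf 1)-U\qquad\text{if }X_i\in[a+h\mathbf e-w\mathbf 1,\ a+h\mathbf e].$$
The right-hand sides sum to $\gamma$, so one of them is at least $\gamma/2$. Both cubes lie in $W$, and with probability tending to one each contains at least $nw^p/2$ nodes. This proves (4.2). ∎

We first apply the lemma to a single box of fixed size.

**Theorem 4.1.** *Let the errors be symmetric, and suppose that for some $\kappa\ge1$,*
$$S(t+1)\ge S(t)/\kappa\qquad\forall\, t.\tag{4.5}$$
*Let $y$ be nonconstant with $\mathbb E\,\kappa^{y(X_1)}<\infty$, as is the case if $y$ is bounded. Then there is $c>0$ such that, for all large $n$,*
$$R_n\ge c\qquad\text{and}\qquad\mathbb P(e(u)\ge c)\ge c.$$

*Proof.* The pairs $x\prec x'$ with $y(x)<y(x')$ form a set of positive measure. For almost all of them, $y$ is continuous at every vertex of $[x,x']$, and it increases along some edge of this box. After renumbering the coordinates, we obtain continuity points $a$ and $a+h\mathbf e$ with $y(a)<y(a+h\mathbf e)$. Take $s=1$, and fix $w$ so small that $W\subset(0,1)^p$ and $\gamma>0$.

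For $K$ large enough, condition (i) of Lemma 4.1 follows from (4.5). The probability in (ii) is at most $S(t_0)=1/n$. Since $S>0$ everywhere, $\lambda\to\infty$. By (4.5),
$$\mathbb P(Y_1>\lambda-1)\le S(t_{m^*})\,\mathbb E\,\kappa^{2+(f_1-y(b))_+}=O(n^{\delta-1}),$$
which gives (iii). The lemma shows that $\|u-f\|^2\ge c$ with probability at least $c$. It remains to use (2.2). ∎

Condition (4.5) holds for double-exponential and logistic errors, and for Student errors of finite variance. The moment condition allows linear functions of normal explanatory variables.

**Corollary 4.1.** *Let $y$ be bounded and nonconstant. Suppose that the errors are symmetric and that $\lim_{t\to\infty}S(t+r)/S(t)$ exists for every $r>0$. Then $e(u)\to0$ in probability if and only if (1.2) holds.*

*Proof.* Sufficiency is Theorem 3.1. If (1.2) fails, then $S>0$ everywhere and the limit is positive for some $r$. The limit is nonincreasing in $r$, and its value at $2r$ is the square of its value at $r$. So it is positive at $r=1$. The continuous positive function $S(t+1)/S(t)$ then has positive limits at both ends of the line. Hence (4.5) holds, and Theorem 4.1 applies. ∎

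The limits exist, in particular, for every log-concave error density, because the ratio is then monotone in $t$.

We now apply Lemma 4.1 to many small boxes and find that Lemma 3.1 is sharp.

**Theorem 4.2.** *Under (A1) and (A2), for all large $n$,*
$$c(\log n)^{-2\theta}\le R_n\le C(\log n)^{-2\theta}.$$
*Bounds of the same form hold for $\mathbb E(\varphi(u)-\varphi(u^*))$. In particular, under (A2) and for normal errors, both quantities have exact order $1/\log n$.*

*Proof.* By Lemma 3.1 and (2.1), only the lower bound on $R_n$ remains. Let the partial derivatives of $y$ lie in $[d_1,d_2]$, where $d_1>0$. Take
$$s=w=L^{-\theta},\qquad h=(4pd_2+1)s/d_1.$$
For every position of $W$ in the cube, $\gamma\ge d_1h-4pd_2w=s$ and $\omega\le Cs$.

By (A1) and symmetry, $\Lambda'$ is bounded on $(-\infty,0]$. Hence $\Lambda'\le C/s$ wherever $\Lambda\le2L$. It follows that $\Lambda(t+\omega)\le\Lambda(t)+C$ whenever $\Lambda(t)\le L$, which is condition (i) of Lemma 4.1. Condition (ii) is (3.1) with $x=b$ and $t=0$. Since $y$ is bounded, $\lambda\to\infty$ and
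$$\mathbb P(Y_1>\lambda-1)\le S(t_{m^*}-C)\le n^{\delta-1}L^pe^{CL^\theta}\le n^{2\delta-1},$$
where we used $\theta<1$. This is (iii).

All these bounds are uniform in $a$. The cube contains at least $cs^{-p}$ disjoint boxes $W$. By (4.2), each contributes at least $c_0s^{p+2}/8$ to $R_n$. Thus $R_n\ge cs^2$. ∎

## 5. Conclusions

In the model considered, the exact MR solution converges at a power rate for every error distribution of finite variance. GPAV with (MinVal) does not share this property, because its order follows the upper envelope of the responses. For every bounded nonconstant response function, it is consistent under normal errors and inconsistent under double-exponential errors. Even for normal errors and a linear response function with positive slopes, its mean square error is of order $1/\log n$.

Inequality (2.3) gives a precise form to the suggestion in [4] that following the level sets of $y$ makes a sorting accurate. It also provides a remedy: for Lipschitz response functions, sorting by cell averages restores a power rate without changing GPAV itself.

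The lower bounds are asymptotic and their constants are not estimated, so they do not conflict with the good accuracy reported in [4] for $n\le10^4$. We have not settled the case of asymmetric errors that violate (1.2), or of oscillating tails that satisfy neither (1.2) nor (4.5).

## References

[1] M. Ayer, H.D. Brunk, G.M. Ewing, W.T. Reid, E. Silverman, An empirical distribution function for sampling with incomplete information, *The Annals of Mathematical Statistics*, **26** (1955), 641–647.

[2] R.E. Barlow, D.J. Bartholomew, J.M. Bremner, H.D. Brunk, Statistical Inference under Order Restrictions, Wiley, New York, 1972.

[3] O. Burdakov, A. Grimvall, M. Hussian, O. Sysoev, Hasse diagrams and the generalized PAV algorithm for monotonic regression in several explanatory variables, manuscript, as described in [4].

[4] O. Burdakov, A. Grimvall, O. Sysoev, Data preordering in generalized PAV algorithm for monotonic regression, *Journal of Computational Mathematics*, **24** (2006), 771–790.

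[5] O. Burdakov, O. Sysoev, A. Grimvall, M. Hussian, An $O(n^2)$ algorithm for isotonic regression problems, Large Scale Nonlinear Optimization, Ed. G. Di Pillo, M. Roma, Springer-Verlag, 2006, 25–33.

[6] B. Gnedenko, Sur la distribution limite du terme maximum d'une série aléatoire, *Annals of Mathematics*, **44** (1943), 423–453.

[7] Q. Han, T. Wang, S. Chatterjee, R.J. Samworth, Isotonic regression in general dimensions, *The Annals of Statistics*, **47** (2019), 2440–2471.

[8] D.L. Hanson, G. Pledger, F.T. Wright, On consistency in monotonic regression, *The Annals of Statistics*, **1** (1973), 401–421.

[9] R. Kyng, A. Rao, S. Sachdeva, Fast, provable algorithms for isotonic regression in all $\ell_p$-norms, *Advances in Neural Information Processing Systems*, **28** (2015).

[10] Q.F. Stout, Isotonic regression via partitioning, *Algorithmica*, **66** (2013), 93–112.

[11] O. Sysoev, O. Burdakov, A. Grimvall, A segmentation-based algorithm for large-scale partially ordered monotonic regression, *Computational Statistics & Data Analysis*, **55** (2011), 2463–2476.
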